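\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Corollary}[Definition]{Corollary}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Proposition}[Definition]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NN}{\mathcal{NN}_{\Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Computability of Quantized Training:\\ From Undecidability to Polynomial Time at Twice the Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantization makes the training of neural networks computable in a weak sense: data generated by an integer network can be fitted by enumerating integer networks. This search has no bound on its running time, and it never stops on data that cannot be fitted. We ask how much wider than the generating network the trained network must be to admit a training algorithm that always halts. For ReLU networks with $m$ first-layer neurons, followed either by two outputs or by two hidden neurons and one output, we show that the answer is $2m-O(1)$ in every sufficiently large input dimension. At width $2m$, datasets of any fixed size can be fitted exactly in polynomial time. At width $2m-c$, for an absolute constant $c$, no such algorithm exists at all, and the required weights exceed every recursive bound. The lower bound persists for any fixed error tolerance, and even if the algorithm is handed an exact fit with half-integer weights. With adjusted constants, it also allows any bounded number of further neurons in deeper layers. Real weights need no additional width, so in this sense quantization costs exactly a factor of two.
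\end{abstract}

\section{Introduction}
Two features are common to much of modern deep learning. Networks are quantized, meaning that their parameters are restricted to a discrete grid. They are also overparameterized, meaning that they have more neurons than are needed to represent the target. The second feature is usually justified by efficiency, as larger networks appear to be easier to optimize. We show that in the presence of the first, overparameterization decides whether a training algorithm with guarantees exists, and we determine how much of it is needed.

\subsection{Termination of Quantized Training}
Boche, Fojtik, Fono, and Kutyniok \cite{BFFK} propose quantization as a way around computability barriers in deep learning. They model fixed-point arithmetic by networks whose parameters and data are arbitrary integers. In this model they prove that, for every architecture and sample size, some algorithm fits every dataset generated by a network of that architecture \cite[Theorem 4.10]{BFFK}. We call the generating network the \emph{teacher} and the trained network the \emph{student}.

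\paragraph{Exit flags}
The algorithm of \cite{BFFK} tries all integer networks in turn, and so it is only partial recursive. A user who is waiting for it cannot tell whether an answer will come. Elsewhere, the same paper asks when an algorithm can raise an exit flag to announce its own failure. For training, this amounts to a learner that halts on every input: its output can be checked against the data, and a failed check proves that no teacher exists.

\paragraph{The size of the student}
In \cite{BFFK}, teacher and student have the same architecture. Enlarging the student makes the learner's task easier, which leads to our question:
\begin{quote}
\emph{How wide must a quantized student be for training to be possible with an algorithm that always halts?}
\end{quote}

\subsection{Our Contributions}
We answer this question up to an additive constant for the simplest architectures in which a first-layer neuron has more than one successor.
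\begin{itemize}
\item Our main result, Theorem \ref{thm:main}, concerns every teacher architecture with $m$ neurons in the first layer, at least two in the next, and sufficiently many inputs. It rules out all students with at most $2m-c$ first-layer neurons. The constant $c$ and the required input dimension depend only on the number of hidden neurons in the student's remaining layers.
\item The failure is robust. It occurs for a fixed list of inputs and any fixed error tolerance, and on data for which an exact fit with weights in $\frac12\Z$ is known. By Corollary \ref{cor:fail}, the weights of the student admit no recursive bound.
\item A construction of Brand, Ganian, and Rocton \cite{BGR} gives the matching upper bound (Theorem \ref{thm:upper}). Hence, for the architectures $(d,m,2)$ and $(d,m,2,1)$, training passes from non-computable to polynomial time within a window of constantly many neurons below $2m$ (Corollary \ref{cor:threshold}).
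\item For $k\ge3$ outputs our bounds are $2m-c$ and $km$, and we leave this gap open. Proposition \ref{prop:quadratic} shows that any lower bound above $2m$ would imply a version of Hilbert's tenth problem that is uniform over all real quadratic rings.
\end{itemize}
These are worst-case statements about unbounded integer weights. If the word length is fixed in advance, exhaustive search terminates. Our result says that below twice the width, a sufficient word length cannot be computed from the data.

\subsection{Previous Work}
Barriers to training on real-valued data appear in \cite{CAH,LBK,BFFK}. They concern inputs that are accessible only through approximations, whereas our data are exact. Wiklicky \cite{Wik} used Hilbert's tenth problem to show that a loading problem for recurrent networks is unsolvable. Shitov \cite{Shi} showed that tensor rank and minimum rank matrix completion over an integral domain are as hard as polynomial equations over that domain. We also encode products of unknowns by rank conditions.

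The closest lower bound for ReLU networks is due to Bertschinger, Hertrich, Jungeblut, Miltzow, and Weber \cite{BHJMW}. They prove that training with real weights, one hidden layer, and two outputs is $\exists\R$-complete. The insight that two outputs sharing hidden neurons create nonlinear constraints is theirs. Their gadgets rely on an exact budget of neurons. Our lower bound must instead survive $m-O(1)$ spare neurons, which the student may place anywhere. Hardness of learning with a moderately enlarged hypothesis class goes back to Pitt and Valiant \cite{PV}, and proper and improper learners have been compared in computable PAC learning \cite{Ste,DKRS}. Training with finite parameter sets or bounded bit length is studied in \cite{DA,DAM}, where the issue is complexity rather than computability. We know of no earlier result that locates the width at which training becomes computable.

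On the algorithmic side, Arora, Basu, Mianjy, and Mukherjee \cite{ABMM} train one hidden layer with one output by enumerating activation patterns. Brand, Ganian, and Rocton \cite{BGR} treat deeper networks by duplicating neurons until each has a single successor. Over the reals this duplication can be avoided: exact fitting is decidable by Tarski's theorem \cite{Tar}, and Myrisiotis \cite{Myr} recently gave a polynomial-time decision procedure for every fixed architecture with one ReLU output. We show that over the integers, for the two architectures above, all but a constant number of the duplicates are necessary.

Our construction borrows two classical devices. Information is spread over the neurons as the values of a polynomial, as in Reed--Solomon codes \cite{RS}. Small sets of neurons are singled out by squares of polynomials, as in the proof that cyclic polytopes are neighborly \cite{Gale}.

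\subsection{Outline}
Section \ref{sec:def} fixes the model. Section \ref{sec:lower} states the lower bound and explains its mechanism. Section \ref{sec:upper} gives the upper bound and the resulting threshold. Appendix \ref{app} contains the proofs.

\section{Notation and Definitions}\label{sec:def}
We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, and $[m]=\{1,\dots,m\}$. The Euclidean norm is $\|\cdot\|$, and $e_1,e_2$ is the standard basis of $\R^2$.

\subsection{Computability on the Integers}
A \emph{recursive} function is always understood to be total. Our source of non-computability is the theorem of Davis, Putnam, Robinson, and Matiyasevich.

\begin{Theorem}[\cite{Mat}]\label{thm:DPRM}
For every recursively enumerable set $\Omega\subset\N_0$ there is a polynomial $P\in\Z[t,y_1,\dots,y_k]$ such that $t\in\N_0$ belongs to $\Omega$ if and only if $P(t,y)=0$ for some $y\in\N_0^k$.
\end{Theorem}

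Throughout, $\Omega$ is a fixed recursively enumerable set that is not recursive.

\subsection{Neural Networks}
Our notation follows \cite{BFFK}. The activation is the ReLU $\sigma(z)=\max\{z,0\}$, applied componentwise.

\begin{Definition}
An \emph{architecture} is a tuple $S=(d,N_1,\dots,N_L)\in\N^{L+1}$ with $L\ge2$; we put $N_0=d$. A \emph{network} with architecture $S$ is a sequence $\Phi=((A_\ell,b_\ell))_{\ell=1}^L$ of weight matrices $A_\ell\in\R^{N_\ell\times N_{\ell-1}}$ and biases $b_\ell\in\R^{N_\ell}$. Its \emph{realization} is
\[
R(\Phi)=T_L\circ\sigma\circ\dots\circ\sigma\circ T_1,\qquad T_\ell(x)=A_\ell x+b_\ell .
\]
The set of such networks with integer parameters is $\NN(S)$. We call $N_1$ the \emph{width}. The neurons in layers $2,\dots,L-1$ are called \emph{deep}.
\end{Definition}

\begin{Definition}
Let $\X=(x_i,y_i)_{i=1}^n\in(\Z^d\times\Z^{N_L})^n$ be a dataset and let $\varepsilon\ge0$. A network $\Phi$ \emph{$\varepsilon$-fits} $\X$ if $\|R(\Phi)(x_i)-y_i\|_\infty\le\varepsilon$ for all $i$. The dataset is \emph{$S$-realizable} if some $\Phi\in\NN(S)$ fits it exactly. We denote the bit length of $\X$ by $\langle\X\rangle$.
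\end{Definition}

\begin{Definition}
Let $S$ and $S'$ have the same input and output dimensions. We say that $S$ is \emph{totally learnable by $S'$ with accuracy $\varepsilon$} if for every $n\in\N$ there is a recursive function
\[
\Gamma:(\Z^d\times\Z^{N_L})^n\to\NN(S')
\]
such that $\Gamma(\X)$ $\varepsilon$-fits $\X$ whenever $\X$ is $S$-realizable.
\end{Definition}

\begin{Remark}
On other datasets, $\Gamma$ only has to halt. It would be equivalent to ask for a partial learner whose running time on realizable data has a recursive bound, since such a learner can be stopped when the bound expires. Whether a given integer network $\varepsilon$-fits $\X$ is decidable, because the errors are integers and only $\lfloor\varepsilon\rfloor$ matters.
\end{Remark}

\section{Computability Limitations}\label{sec:lower}

\subsection{Failure Below Twice the Width}
The following theorem produces datasets of two kinds that no algorithm can tell apart. Those of the first kind have an integer teacher of width $m$. Those of the second kind are far from every integer student of width up to $2m-c$.

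\begin{Theorem}\label{thm:main}
For every $K\in\N_0$ there are $d_0,c\in\N$ with the following property. Let $S=(d,m,N_2,\dots,N_L)$ be an architecture with $d\ge d_0$ and $N_2\ge2$. Let $S'$ be an architecture of any depth with the same input and output dimensions, at most $K$ deep neurons, and width
\[
M\le 2m-c .
\]
Then for every $\varepsilon\ge0$ there exist $n\in\N$, inputs $x_1,\dots,x_n\in\Z^d$, and a computable sequence $(\Phi_t)_{t\in\N_0}$ of networks with architecture $S$ and parameters in $\frac12\Z$, such that the datasets $\X_t=(x_i,R(\Phi_t)(x_i))_{i=1}^n$ have integer labels and satisfy:
\begin{enumerate}[label=(\roman*)]
\item if $t\in\Omega$, then $\X_t$ is $S$-realizable;
\item if $t\notin\Omega$, then no network in $\NN(S')$ $\varepsilon$-fits $\X_t$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
The proof gives $d_0,c\le2^{O(K+1)}$. We have not optimized these constants. The sample size $n$ comes from a compactness argument, and we give no explicit bound for it. Our teachers have no biases, so the theorem also holds under the convention $b_L=0$ mentioned in \cite{BFFK}.
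\end{Remark}

\begin{Corollary}\label{cor:fail}
Under the assumptions of Theorem \ref{thm:main}, the following hold for every $\varepsilon\ge0$.
\begin{enumerate}[label=(\roman*)]
\item $S$ is not totally learnable by $S'$ with accuracy $\varepsilon$. This remains true if the learner also receives an exact fit of the data with architecture $S$ and parameters in $\frac12\Z$, and is required to halt only on such inputs.
\item There is $n\in\N$ such that, for every recursive $g:\N\to\N$, some $S$-realizable dataset $\X$ of size $n$ is not $\varepsilon$-fitted by any network in $\NN(S')$ with parameters bounded in absolute value by $g(\langle\X\rangle)$.
\end{enumerate}
\end{Corollary}

Indeed, a learner as in (i) would decide $\Omega$, since its output $\varepsilon$-fits $\X_t$ exactly when $t\in\Omega$. A recursive bound as in (ii) would decide $\Omega$ by a finite search.

Part (i) can be read as a statement about quantization after training. An algorithm that removes the last fractional bit from the weights of a given network, preserves its training outputs whenever this is possible in the original architecture, and always halts, must be allowed to nearly double the width.

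\subsection{Why Spare Neurons Do Not Help}
Consider two outputs. When a neuron with incoming weights $w$ and outgoing weights $a\in\Z^2$ becomes active, the Jacobian of the network jumps by the rank-one matrix $aw^T$. Data can impose linear equations on such jumps, and linear equations together with rank-one conditions encode Diophantine equations. However, two neurons can produce a jump of rank two. A student with spare neurons can therefore switch off whichever rank conditions it chooses.

We let the $j$-th jump be determined by the value $C(j)$ of a single matrix polynomial of bounded degree. If $C(j)$ has rank at most one at sufficiently many points $j$, then all $2\times2$ minors of $C$ vanish identically. A constant number of surviving rank conditions thus restores all the others, and the student must spend a second neuron almost everywhere. Most of the proof is devoted to showing that finitely many samples force this structure on an arbitrary student, whose weights are unbounded and whose neurons need not be aligned with those of the teacher.

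\section{Strategies for Failure Circumvention}\label{sec:upper}

\subsection{Doubling the Width}
If a neuron has a single successor, the magnitude of its outgoing weight can be moved into its incoming weights. The expansion of \cite{BGR} exploits this over the reals. It involves no division, so it also applies to integer networks, where it reduces training to integer linear programming.

\begin{Theorem}\label{thm:upper}
Let $S=(d,N_1,\dots,N_L)$, and let $\widehat S=(d,\widehat N_1,\dots,\widehat N_L)$ with $\widehat N_\ell=N_\ell N_{\ell+1}\cdots N_L$. Then $S$ is totally learnable by $\widehat S$ with accuracy $0$. For fixed $S$ and $n$, the learner runs in time polynomial in $\langle\X\rangle$.
\end{Theorem}

In particular, $(d,m,1)$ is totally learnable by itself, so the assumption $N_2\ge2$ cannot be dropped from Theorem \ref{thm:main}. Combining the two theorems, with $K=2$, answers our question.

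\begin{Corollary}\label{cor:threshold}
There are absolute constants $d_0,c$ such that the following holds for all $d\ge d_0$, $m\in\N$, and $\varepsilon\ge0$. The least $M$ for which $(d,m,2)$ is totally learnable by $(d,M,2)$ with accuracy $\varepsilon$ satisfies
\[
2m-c<M\le2m .
\]
The same bounds hold for the single-output architectures $(d,m,2,1)$ and $(d,M,2,1)$.
\end{Corollary}

\begin{Remark}
The factor two is caused by quantizing the student. The real parameters that fit a given integer dataset form a semialgebraic set defined over $\Q$. By \cite{Tar}, one can decide whether this set is empty and otherwise compute an algebraic point in it. A student with real algebraic weights therefore needs only width $m$.
\end{Remark}

\subsection{More Than Two Outputs}
For $(d,m,k)$ with $k\ge3$, our theorems place the threshold between $2m-c$ and $km$. The next result identifies a number-theoretic obstacle to improving the lower bound.

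\begin{Proposition}\label{prop:quadratic}
Let $\omega\in\R$ be an algebraic integer of degree two. If an integer dataset is fitted exactly by a network with architecture $(d,m,k)$ and parameters in $\Z[\omega]$, then it is $(d,2m,k)$-realizable.
\end{Proposition}

\begin{Remark}
The existence of an exact fit is an existential sentence in the language of ordered rings. Suppose that some recursive set contains all existential sentences true in $\Z$, and contains only sentences true in at least one such ring $\Z[\omega]$. Then $(d,m,k)$ is totally learnable by $(d,2m,k)$ for all $k$: test membership, and start enumerating students only if the test succeeds. A lower bound above $2m$ would thus prove that no such set exists. Hilbert's tenth problem is undecidable in the ring of integers of each quadratic field \cite{Den}, but we do not know whether this uniform statement holds.
\end{Remark}

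\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:main}}
We first express membership in $\Omega$ by rank conditions on a matrix polynomial. We then build the teacher, show that every narrow student reveals such a polynomial, and finally assemble the datasets. It is convenient to let the teacher have width $m+2$ throughout this subsection.

\subsubsection{Encoding by a Matrix Polynomial}

\begin{Lemma}\label{lem:system}
There are $r\ge2$ and a finite system $\Sigma$ of equations in $\xi=(\xi_0,\dots,\xi_{r-1})^T$, each of the form $\xi_h+\xi_i=\xi_k$ or of the form $\xi_h\xi_i=\xi_k$ with $i\ge1$, such that for every $t\in\N_0$ the set $Z_t\subset\R^r$ of solutions with $\xi_0=1$ and $\xi_1=t$ satisfies:
\begin{enumerate}[label=(\roman*)]
\item if $t\in\Omega$, then $Z_t\cap\N_0^r\ne\emptyset$;
\item if $t\notin\Omega$, then $Z_t\cap\Z^r=\emptyset$;
\item a point $\xi^t\in Z_t\cap(\frac12\N_0)^r$ can be computed from $t$.
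\end{enumerate}
\end{Lemma}

\begin{proof}
Take $P$ from Theorem \ref{thm:DPRM} and replace each $y_i$ by a sum of four squares of new unknowns. The resulting polynomial, again written $P(t,y)$, has a zero with entries in $\N_0$ if $t\in\Omega$, and no integer zero otherwise. Write $P=P_+-P_-$, where $P_\pm$ are nonzero and have nonnegative integer coefficients. Consider
\[
z+z=z',\qquad z'P_++P_-=z'P_-+P_+ ,
\]
which says that $(2z-1)P=0$. Both sides of the second equation are built from $1,t,y,z'$ by additions and multiplications. Introduce an unknown for each intermediate result, and write the final equality as $\xi_0\xi_i=\xi_k$. This defines $\Sigma$. For (i), take $z=0$. Claim (ii) holds because $2z-1\neq0$ for integer $z$. For (iii), take $y=0$ and $z=\frac12$. Then $z'=1$, and all intermediate results lie in $\N_0$.
\end{proof}

Given $K$, define the constants
\[
\kappa=4^K,\qquad q=\kappa+1,\qquad s_0=2r\kappa q^2,\qquad s=s_0+q(r+2),\qquad c_0=17s^2(r+2)^2 .
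\]
Fix $m$ with $2m>c_0$, so that in particular $m\ge r+2$, and set $\Delta=(m!)^2$.

Let $\PP_k$ be the space of real polynomials in $\tau$ of degree at most $k$. For $C\in\PP_r^{2\times r}$, number the columns by $0,\dots,r-1$, and let $C_{h,i}\in\R^2$ be the coefficient of $\tau^i$ in column $h$. Let $\mathcal A_t$ be the set of all $C$ satisfying
\begin{align}
&C_{0,0}=e_1,\quad C_{0,r}=e_2,\quad C_{1,r}=te_2,\quad C_{0,i}=\Delta^2C_{i,r}\quad(1\le i<r),\label{eq:A1}\\
&C_{h,r}+C_{i,r}=C_{k,r}\quad\text{for each equation $\xi_h+\xi_i=\xi_k$ of $\Sigma$},\label{eq:A2}\\
&C_{h,i}=\Delta^2C_{k,r}\quad\text{for each equation $\xi_h\xi_i=\xi_k$ of $\Sigma$}.\label{eq:A3}
\end{align}
For $\xi\in Z_t$ put
\[
a_\xi(\tau)=e_1+\Big(\tau^r+\Delta^2\sum_{i=1}^{r-1}\xi_i\tau^i\Big)e_2,\qquad C_\xi(\tau)=a_\xi(\tau)\,\xi^T .
\]
Substitution shows that $C_\xi\in\mathcal A_t$. As $\Delta$ is even, $a_{\xi^t}$ has integer coefficients.

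Each of the equations \eqref{eq:A1}--\eqref{eq:A3} applies the same integer linear form to both rows of $C$, and $t$ occurs only in a constant term. Hence there is a subspace $\mathcal L\subset\PP_r^{1\times r}$, defined over $\Q$ and independent of $t$, such that
\begin{equation}\label{eq:coset}
\mathcal A_t=C_{\xi^t}+\{C:\text{both rows of $C$ lie in }\mathcal L\}.
\end{equation}

\begin{Lemma}\label{lem:decode}
Let $C\in\mathcal A_t$ be such that $\Delta C$ has integer coefficients, and let $(\alpha,\beta)^T$ be column $0$ of $C$.
\begin{enumerate}[label=(\roman*)]
\item We have $\alpha,\beta\in\Z[\tau]$, with $\alpha\equiv1$ and $\beta\equiv\tau^r$ modulo $\Delta$.
\item If $C(j)$ is an integer matrix of rank at most one for $2r+1$ distinct integers $j$, then $t\in\Omega$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By \eqref{eq:A1}, $C_{0,i}\in\Delta\Z^2$ for $1\le i<r$. This gives (i), and \eqref{eq:A1} also shows that $\beta$ is monic of degree $r$. By Gauss's lemma, a monic common divisor of $\alpha$ and $\beta$ in $\Q[\tau]$ has integer coefficients and divides $\alpha$ in $\Z[\tau]$. Modulo $2$ it is a monic divisor of $1$, so it is constant. Thus $\alpha$ and $\beta$ are coprime.

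For (ii), let $(\alpha_h,\beta_h)^T$ be column $h$. The polynomial $\alpha\beta_h-\beta\alpha_h$ has degree at most $2r$ and at least $2r+1$ zeros, so it vanishes. Therefore $\beta$ divides $\beta_h$. Since $\deg\beta_h\le r$, we obtain $(\alpha_h,\beta_h)=\xi_h(\alpha,\beta)$ with a constant $\xi_h\in\Q$. Consequently,
\[
C_{h,r}=\xi_he_2,\qquad C_{h,i}=\xi_hC_{0,i}=\Delta^2\xi_h\xi_ie_2\quad(1\le i<r),
\]
and \eqref{eq:A1}--\eqref{eq:A3} give $\xi\in Z_t$. Both $\Delta\xi_h$ and $\alpha(j)\xi_h$ are integers, where $j$ is any of the given points. By (i), $\alpha(j)$ is coprime to $\Delta$. Hence $\xi\in\Z^r$, and Lemma \ref{lem:system} yields $t\in\Omega$.
\end{proof}

\subsubsection{The Teacher and Its Test Points}
Partition $[m]$ into consecutive intervals $\Pi_0,\dots,\Pi_{r+1}$, each of size at least $\lfloor m/(r+2)\rfloor\ge m/(2r+4)$. Set $\eta_j=(-1)^i$ for $j\in\Pi_i$. A \emph{transversal} is a set consisting of one element from each interval.

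Let $E=\PP_{2s}^r$, identified with $\R^{r(2s+1)}$ through coefficients. An input $x\in E$ is thus a vector of polynomials, and $x\mapsto x(j)\in\R^r$ is a linear map with integer matrix. The values of $x$ at any $2s+1$ points can be prescribed freely. For $\xi\in Z_t$ define
\[
F_\xi(x)=\sum_{j=1}^m\eta_j\,a_\xi(j)\,\sigma\big(\xi^Tx(j)\big)\in\R^2 .
\]
This is the realization of a network of width $m$ without biases. Its weights lie in $\frac12\Z$ for $\xi=\xi^t$, and in $\Z$ for $\xi\in\Z^r$.

For $I\subset[m]$ and a matrix polynomial $C$ with $r$ columns, put
\begin{align*}
\Lambda_I^Cx&=\sum_{j\in I}\eta_jC(j)x(j),\\
V_I&=\{x\in E:\Lambda_I^\ell x=0\text{ for all }\ell\in\mathcal L\},\\
O_I&=\{x\in E:x(j)>0\text{ for }j\in I,\ x(j)<0\text{ for }j\in[m]\setminus I\},
\end{align*}
where the inequalities hold in every component. The set $O_I$ is open. The subspace $V_I$ is defined over $\Q$, and the linear forms vanishing on it are exactly the $\Lambda_I^\ell$ with $\ell\in\mathcal L$. Let $\mathcal T$ be the set of rational points of $\bigcup_I(O_I\cap V_I)$. It does not depend on $t$.

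If $\xi\in Z_t$ has nonnegative entries, then $F_\xi=\Lambda_I^{C_\xi}$ on $O_I$. Together with \eqref{eq:coset}, this gives
\begin{equation}\label{eq:same}
F_\xi=F_{\xi^t}\text{ on }\mathcal T\qquad\text{for all }\xi\in Z_t\cap\N_0^r .
\end{equation}
So the labels on $\mathcal T$ can be computed without knowing an integer solution. The alternating signs $\eta_j$ ensure that enough of the sets $O_I\cap V_I$ are nonempty, by way of the next lemma.

\begin{Lemma}\label{lem:signs}
If $I\subset[m]$ contains a transversal, then there are rationals $\pi_j>0$, $j\in I$, with $\sum_{j\in I}\eta_j\pi_jp(j)=0$ for all $p\in\PP_r$.
\end{Lemma}

\begin{proof}
For a transversal $h_0<\dots<h_{r+1}$, the divided difference $\sum_ip(h_i)/\prod_{k\ne i}(h_i-h_k)$ vanishes on $\PP_r$. The $i$-th denominator has sign $(-1)^{r+1}\eta_{h_i}$, which proves the claim for transversals. In general, add these relations over all transversals contained in $I$. Every element of $I$ lies in one of them.
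\end{proof}

The following lemma is the only place where the bound on the student's width enters.

\begin{Lemma}\label{lem:clean}
Consider a list of at most $2m-c_0$ nonempty subsets of $[m]$, with repetitions allowed. Let $B$ be the set of $j\in[m]$ for which $\{j\}$ occurs at most once. Then there are transversals $H_1,\dots,H_q$ and a set $T_0\subset B$ of size $s_0$, all pairwise disjoint, whose union contains no listed set of size at least two.
\end{Lemma}

\begin{proof}
At least $2(m-|B|)$ entries of the list are singletons. Thus at most $2|B|-c_0$ entries have size at least two, and in particular $2|B|\ge c_0$. Mark one two-element subset of each such entry.

Make $s$ independent uniform draws, $q$ from each interval $\Pi_i$ and $s_0$ from $B$. Each of these sets has at least $u=|B|/(2r+4)$ elements. Two given draws coincide or form a marked pair with probability at most
\[
\frac1u+\frac{4|B|}{u^2}=\frac{2(r+2)+16(r+2)^2}{|B|}\le\frac{17(r+2)^2}{|B|}.
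\]
There are fewer than $s^2/2$ pairs of draws, so the probability that this happens for some pair is less than $c_0/(2|B|)\le1$. Any other outcome yields the required sets.
\end{proof}

\subsubsection{The Structure of a Narrow Student}
We treat the two components of $F_{\xi^t}$ by separate networks that share only their first weight matrix. This covers one and several outputs simultaneously.

\begin{Proposition}\label{prop:key}
There are a finite nonempty set $X\subset\mathcal T$ and $\delta>0$ with the following property. Let $f_1,f_2:E\to\R$ be realized by networks with integer weights, real biases, and at most $K$ deep neurons each. Suppose that both have the same first weight matrix $W$, with $M\le2m-c_0$ rows. If $t\in\N_0$ satisfies
\[
|f_\rho(x)-e_\rho^TF_{\xi^t}(x)|\le\delta\qquad\text{for all }x\in X,\ \rho\in\{1,2\},
\]
then $t\in\Omega$.
\end{Proposition}

\begin{proof}
Assume the contrary and enumerate $\mathcal T$. For every $\nu\in\N$ there are then $t\notin\Omega$ and networks as in the statement whose error is at most $1/\nu$ on the first $\nu$ points of $\mathcal T$. We suppress the dependence of $t$ and of the networks on $\nu$. Write $w_l$ for row $l$ of $W$, and $b_\rho=(b_{\rho,l})_l$ for the first bias vector of $f_\rho$.

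\medskip\noindent\emph{Step 1: Limits and supports.}
Restrict $\nu$ to an infinite set on which $M$ and the set of indices of zero rows are constant and, for every nonzero row,
\[
w_l/\|w_l\|\to\bar w_l,\qquad b_{\rho,l}/\|w_l\|\to\bar b_{\rho,l}\in[-\infty,\infty].
\]
Zero rows contribute constants to the first layer. Below, $l$ ranges over the nonzero rows.

The vectors $p\theta$ with $p\in\PP_{2s}$ and $\theta\in\R^r$ span $E$. Hence, for each $l$, the vectors $\theta$ with $\bar w_l(p\theta)=0$ for all $p$ form a proper subspace. Fix $\theta\in\Q^r$ with positive entries outside these subspaces. Then each
\[
\phi_l(p)=\bar w_l(p\theta)
\]
is a nonzero linear form on $\PP_{2s}$. If $\phi_l$ is a linear combination of at most $s$ evaluations $p\mapsto p(j)$ with $j\in[m]$, then this representation is unique, because any $2s$ distinct evaluations are linearly independent. In that case, call the set of $j$ with nonzero coefficient the \emph{support} of row $l$. Other rows have no support.

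Apply Lemma \ref{lem:clean} to the list of supports, and let $I^*=H_1\cup\dots\cup H_q\cup T_0$. Then $|I^*|=s$, every support contained in $I^*$ is a singleton, and for each $j\in T_0$ at most one row has support $\{j\}$. Let $\mathcal I$ be the family of sets $H_i\cup\{j\}$ with $i\in[q]$ and $j\in T_0$.

\medskip\noindent\emph{Step 2: The first layer near a common base point.}
Let $\PP^*=\{p\in\PP_{2s}:p|_{I^*}=0\}$. Call a pair $(\rho,l)$ \emph{critical} if $\phi_l$ vanishes on $\PP^*$ and $\bar b_{\rho,l}=0$. In this case $\phi_l$ is a combination of evaluations at points of $I^*$, so row $l$ has a support contained in $I^*$. By Step 1,
\begin{equation}\label{eq:critical}
\phi_l(p)=\gamma_l\,p(j_l)\qquad\text{for some }j_l\in I^*,\ \gamma_l\ne0 .
\end{equation}

The polynomials in $\PP^*$ that are negative on $[m]\setminus I^*$ form a relatively open set. It is nonempty, as it contains $-\prod_{j\in I^*}(\tau-j)^2$. By avoiding finitely many proper affine subspaces, choose a rational $p^*$ in this set with $\phi_l(p^*)+\bar b_{\rho,l}\ne0$ for all non-critical pairs.

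For $I\in\mathcal I$, take $(\pi_j)_{j\in I}$ from Lemma \ref{lem:signs}. Choose a rational $p_I\in\PP_{2s}$ with $p_I(j)=\pi_j$ on $I$ and $p_I(j)=-1$ on $I^*\setminus I$. Set
\[
x_I=(p^*+\zeta p_I)\,\theta
\]
with a rational $\zeta>0$. For $\ell\in\mathcal L$ we have $\ell\theta\in\PP_r$, so
\[
\Lambda_I^\ell x_I=\zeta\sum_{j\in I}\eta_j\pi_j\,\ell(j)\theta=0 .
\]
Thus $x_I\in V_I$. Fix $\zeta$ so small that, for every $I\in\mathcal I$, we have $x_I\in O_I$ and, for every non-critical pair, $\bar w_lx_I+\bar b_{\rho,l}$ has the sign of $\phi_l(p^*)+\bar b_{\rho,l}$. This sign does not depend on $I$. For a critical pair, \eqref{eq:critical} shows that $\bar w_lx_I+\bar b_{\rho,l}$ has sign $\sgn\gamma_l$ if $j_l\in I$, and the opposite sign otherwise.

All these signs are nonzero. Hence there are balls $U_I\subset O_I$ centered at $x_I$, independent of $\nu$, on which the actual preactivations $w_lx+b_{\rho,l}$ have the same signs for all large $\nu$. On $U_I$, the map $x\mapsto\sigma(Wx+b_\rho)$ is therefore affine, with linear part
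\begin{equation}\label{eq:firstlayer}
\Big(D_{\rho,0}+\sum_{j\in I}D_{\rho,j}\Big)W .
\end{equation}
Here the $D_{\rho,j}$ are diagonal matrices independent of $I$, defined as follows. The matrix $D_{\rho,0}$ has entry $1$ at $l$ if $(\rho,l)$ is non-critical with positive sign, or critical with $\gamma_l<0$. For $j\in I^*$, the matrix $D_{\rho,j}$ has entry $\sgn\gamma_l$ at $l$ if $(\rho,l)$ is critical and $j_l=j$. All other entries are zero.

\medskip\noindent\emph{Step 3: Exact linear identities.}
For each $I\in\mathcal I$, choose a set $Y_I$ of $2^K\dim V_I+1$ rational points in $U_I\cap V_I$, any $\dim V_I+1$ of which are affinely independent. These sets lie in $\mathcal T$ and do not depend on $\nu$. Let $Q_0$ be a common denominator of all their coordinates. From now on, fix one index $\nu>4Q_0$ so large that \eqref{eq:firstlayer} holds and the error is at most $1/\nu$ on every $Y_I$.

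The \emph{pattern} of $f_\rho$ at $x$ is the set of its deep neurons that have positive preactivation at $x$. There are at most $2^K$ patterns. For each pattern $\chi$, multiplying the later weight matrices with the inactive neurons deleted gives a vector $v_{\rho,\chi}\in\Z^M$ such that
\[
f_\rho(x)-v_{\rho,\chi}^T\,\sigma(Wx+b_\rho)
\]
is constant on the points with pattern $\chi$. For each $\rho$ and $I$, some pattern $\chi_\rho(I)$ occurs at $\dim V_I+1$ points of $Y_I$. Consider the linear form
\[
\psi=v_{\rho,\chi_\rho(I)}^T\Big(D_{\rho,0}+\sum_{j\in I}D_{\rho,j}\Big)W-e_\rho^T\Lambda_I^{C_{\xi^t}} .
\]
For any two of these points $y,y'$ we have $|\psi(y-y')|\le2/\nu<1/(2Q_0)$. The coefficients of $\psi$ lie in $\frac12\Z$, so $\psi(y-y')=0$. These differences span $V_I$, whence $\psi=\Lambda_I^\ell$ for some $\ell\in\mathcal L$. Doing this for both values of $\rho$ and using \eqref{eq:coset}, we find $C^I\in\mathcal A_t$ such that, on all of $E$,
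\begin{equation}\label{eq:exact}
v_{\rho,\chi_\rho(I)}^T\Big(D_{\rho,0}+\sum_{j\in I}D_{\rho,j}\Big)W=e_\rho^T\Lambda_I^{C^I},\qquad\rho=1,2 .
\end{equation}

\medskip\noindent\emph{Step 4: A single matrix polynomial.}
Color $I\in\mathcal I$ by $(\chi_1(I),\chi_2(I))$. There are at most $\kappa=q-1$ colors, so for each $j\in T_0$ there are indices $i<i'$ such that $H_i\cup\{j\}$ and $H_{i'}\cup\{j\}$ have the same color. There are fewer than $\kappa q^2$ possibilities for these indices and this color, and $|T_0|=2r\kappa q^2$. We obtain distinct $H,H'\in\{H_1,\dots,H_q\}$ and a set $T\subset T_0$ of size $2r+1$ such that all sets $H\cup\{j\}$ and $H'\cup\{j\}$ with $j\in T$ have one color $(\chi_1,\chi_2)$.

For $j\in T$, let $J_j:E\to\R^2$ be the integer matrix with rows $v_{\rho,\chi_\rho}^TD_{\rho,j}W$, $\rho=1,2$. At most one row of $W$ has support $\{j\}$. If there is none, then $J_j=0$, and otherwise both rows of $J_j$ are multiples of it. Thus
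\begin{equation}\label{eq:rank}
\operatorname{rank}J_j\le1\qquad(j\in T).
\end{equation}
For distinct $j,j'\in T$, subtracting two instances of \eqref{eq:exact} gives
\begin{equation}\label{eq:twoways}
J_j-J_{j'}=\Lambda_{H\cup\{j\}}^{C^{H\cup\{j\}}}-\Lambda_{H\cup\{j'\}}^{C^{H\cup\{j'\}}},
\end{equation}
and the same identity holds with $H'$ in place of $H$. Let $h\in H$, and let $x\in E$ vanish on $I^*\setminus\{h\}$. The identity for $H'$ gives $(J_j-J_{j'})x=0$. As $x(h)$ is arbitrary, \eqref{eq:twoways} then gives $C^{H\cup\{j\}}(h)=C^{H\cup\{j'\}}(h)$. These two matrix polynomials have degree at most $r$ and agree at $r+2$ points, so they are equal. Hence $C=C^{H\cup\{j\}}\in\mathcal A_t$ does not depend on $j\in T$, and \eqref{eq:twoways} becomes
\begin{equation}\label{eq:diff}
(J_j-J_{j'})x=\eta_jC(j)x(j)-\eta_{j'}C(j')x(j')\qquad(x\in E).
\end{equation}

\medskip\noindent\emph{Step 5: Integrality and rank.}
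Insert $x=(\tau-j')z$ with $z\in\Z^r$ into \eqref{eq:diff}. This shows that $(j-j')C(j)$, and hence $m!\,C(j)$, is an integer matrix for every $j\in T$. In Lagrange interpolation at $r+1$ points of $T$, the denominator belonging to the node $j$ divides $(j-1)!\,(m-j)!$, and therefore divides $m!$. So $\Delta C$ has integer coefficients.

By Lemma \ref{lem:decode}(i), the determinant formed by column $0$ of $C(j)$ and column $0$ of $C(j')$ is congruent to $(j')^r-j^r$ modulo $\Delta$. It is nonzero, since
\[
0<|(j')^r-j^r|<m^r\le m^m\le(m!)^2=\Delta .
\]
By \eqref{eq:diff}, both columns lie in the range of $J_j-J_{j'}$, which is thus $\R^2$. In view of \eqref{eq:rank}, the ranges of $J_j$ and $J_{j'}$ are two distinct lines.

If $x(j)=x(j')=0$, then $J_jx=J_{j'}x$ by \eqref{eq:diff}. This vector lies on both lines, so it is zero. Take a third element $j''\in T$. Every $x$ with $x(j)=0$ is the sum of an element of $E$ vanishing at $j,j'$ and one vanishing at $j,j''$. Consequently, for every $j\in T$, the vector $J_jx$ depends only on $x(j)$.

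Now let $z\in\Z^r$, regarded also as a constant element of $E$. Choose $x$ with $x(j)=z$ and $x(j')=0$. Then
\[
\eta_jC(j)z=(J_j-J_{j'})x=J_jx=J_jz .
\]
The right-hand side is an integer vector in the range of $J_j$. Thus $C(j)$ is an integer matrix of rank at most one for all $2r+1$ elements $j\in T$. Lemma \ref{lem:decode}(ii) gives $t\in\Omega$, a contradiction.
\end{proof}

\subsubsection{The Datasets}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $d_0=r(2s+1)+1$ and $c=c_0+4$. We may assume $d=d_0$, since further input coordinates can be set to zero. Write the width of $S$ as $m+2$. The hypothesis on $S'$ then reads $1\le M\le2m-c_0$, so the preceding construction applies.

Take $X$ and $\delta$ from Proposition \ref{prop:key}. Choose $Q\in\N$ with $Q\ge\varepsilon/\delta$ such that $Qx$ has even integer coordinates for all $x\in X$. Put $u_1=1$ and $u_2=-1$. The inputs of our datasets are
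\[
(Qx,Qu_\rho)\in E\times\R=\R^d,\qquad x\in X,\quad\rho\in\{1,2\}.
\]
Let $\lambda_t=\lceil\max_{x\in X}\|F_{\xi^t}(x)\|_\infty\rceil$. This is computable from $t$, because $X$ is a fixed finite set of rational points. For $\xi\in Z_t$, the function
\[
G_\xi(x,u)=F_\xi(x)+\lambda_t\big(\sigma(u)-\sigma(-u)\big)(e_1-e_2)
\]
is realized by one hidden layer of $m+2$ neurons without biases. We extend it to a network $\Phi_\xi$ with architecture $S$. If $L=2$, the first two outputs are $G_\xi$. If $L\ge3$, the first output is $\sigma(e_1^TG_\xi)+\sigma(e_2^TG_\xi)$; this number is nonnegative and can be passed unchanged through any remaining layers. All unused parameters are zero.

Set $\Phi_t=\Phi_{\xi^t}$. This is a computable sequence. Its first-layer weights lie in $\frac12\Z$, with integer weights on $u$, and its other parameters are integers. By the choice of $Q$, the labels are integers.

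If $t\in\Omega$, take $\xi\in Z_t\cap\N_0^r$. By \eqref{eq:same} and positive homogeneity, the network $\Phi_\xi\in\NN(S)$ fits $\X_t$ exactly. This proves (i).

For (ii), suppose that $\Psi\in\NN(S')$ $\varepsilon$-fits $\X_t$. For $x\in X$, component $\rho$ of $G_{\xi^t}(x,u_\rho)$ equals $e_\rho^TF_{\xi^t}(x)+\lambda_t\ge0$, and the other component is nonpositive. So one coordinate of the label at $(Qx,Qu_\rho)$ equals $Q(e_\rho^TF_{\xi^t}(x)+\lambda_t)$, namely coordinate $\rho$ if $L=2$ and coordinate $1$ if $L\ge3$. Let $g_\rho$ be the corresponding coordinate of $R(\Psi)$, and define
\[
f_\rho(x)=Q^{-1}g_\rho(Qx,Qu_\rho)-\lambda_t .
\]
To realize $f_\rho$, divide all biases of $\Psi$ by $Q$, absorb the fixed input $u_\rho$ into the first bias, keep only the relevant output, and subtract $\lambda_t$ from its bias. The two resulting networks have integer weights, at most $K$ deep neurons, and the same first weight matrix. Moreover, $|f_\rho-e_\rho^TF_{\xi^t}|\le\varepsilon/Q\le\delta$ on $X$. Proposition \ref{prop:key} gives $t\in\Omega$.
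\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
We check that the expansion of \cite{BGR} preserves integrality, and then apply integer programming.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\Phi\in\NN(S)$, and let $z_{\ell,i}$ be the preactivation of neuron $i$ in layer $\ell$. Index layer $\ell$ of $\widehat S$ by the paths $\pi=(i_\ell,\dots,i_L)\in[N_\ell]\times\dots\times[N_L]$. Put
\[
\mu_\pi=\prod_{k=\ell+1}^L|(A_k)_{i_k,i_{k-1}}|\in\N_0,\qquad\widehat z_\pi=\mu_\pi z_{\ell,i_\ell}.
\]
For $\ell=1$, the function $\widehat z_\pi$ is affine with integer coefficients. For $\ell\ge2$, positive homogeneity gives
\[
\widehat z_\pi=\sum_{i=1}^{N_{\ell-1}}\sgn\big((A_\ell)_{i_\ell,i}\big)\,\sigma\big(\widehat z_{(i,\pi)}\big)+\mu_\pi(b_\ell)_{i_\ell}.
\]
For $\ell=L$ we have $\mu_\pi=1$. Hence $R(\Phi)$ is realized by a network in $\NN(\widehat S)$ whose weights after the first layer lie in $\{-1,0,1\}$.

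Given $\X$, the learner runs through all choices of these later weights, and all ways of declaring each hidden neuron active or inactive on each sample. The number of choices depends only on $S$ and $n$. Once a choice is made, every preactivation and output is an integer linear form in the first-layer weights and the biases. Require active preactivations to be nonnegative, inactive ones to be nonpositive, and outputs to equal the labels. This is an integer linear program with a fixed number of variables and size polynomial in $\langle\X\rangle$. By \cite{Len}, one can decide its feasibility, and find a solution if there is one, in polynomial time.

Every solution fits $\X$ exactly. If $\X$ is $S$-realizable, the first paragraph shows that one of the programs is feasible. If none is feasible, the learner returns the zero network.
\end{proof}

\subsection{Proof of Proposition \ref{prop:quadratic}}
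We replace each neuron by two integer neurons that are active on the same samples.

\begin{proof}[Proof of Proposition \ref{prop:quadratic}]
Write the realization as $b+\sum_{j=1}^ma_j\sigma(g_j+\omega h_j)$, where $a_j,b\in\Z[\omega]^k$ and $g_j,h_j$ are affine functions with integer coefficients. If $g_j+\omega h_j$ vanishes at an integer point, then so do $g_j$ and $h_j$. We can therefore choose consecutive continued fraction convergents $p/q$ and $p'/q'$ of $\omega$, with $q,q'>0$, so close to $\omega$ that
\[
z_j=qg_j+ph_j\qquad\text{and}\qquad z'_j=q'g_j+p'h_j
\]
have the same sign as $g_j+\omega h_j$ at every input of the dataset, for all $j$.

Let $\vartheta(\alpha+\beta\omega)=\alpha$ for $\alpha,\beta\in\Z$, applied componentwise to vectors. Since $pq'-p'q=\pm1$, both $g_j$ and $h_j$ are integer combinations of $z_j$ and $z'_j$. So there are $v_j,v'_j\in\Z^k$ with
\[
\vartheta(a_j)\,g_j+\vartheta(\omega a_j)\,h_j=v_jz_j+v'_jz'_j .
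\]
For a sample $(x,y)$, apply the $\Z$-linear map $\vartheta$ to the identity $y=b+\sum a_j(g_j(x)+\omega h_j(x))$, where the sum runs over the neurons that are active at $x$. Since $\vartheta(y)=y$ and the signs agree, we obtain
\[
y=\vartheta(b)+\sum_{j=1}^m\Big(v_j\,\sigma(z_j(x))+v'_j\,\sigma(z'_j(x))\Big).
\]
The right-hand side is the realization of a network in $\NN((d,2m,k))$.
\end{proof}

\end{document}
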